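# On the Parallel Approximability of Positive Convex Programming of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs made of packing constraints $p(x)\le 1$ and covering constraints $q(x)\ge 1$, where $p$ and $q$ are polynomials with non-negative coefficients, given as lists of terms. We prove that there is an NC Approximation Scheme whenever the packing region is bounded and convex and each covering constraint defines a convex set. The error is measured by scaling the solution. The parallel time is polynomial in $1/\varepsilon$ and the logarithm of the input length, for any number of constraints and any degree, even with exponents written in binary. Dropping either convexity condition makes approximation NP-hard in degree two. We then extend the scheme to semidefinite packing constraints and to determinant covering constraints. A special case is an NC Approximation Scheme for Positive Convex Quadratic Programming in covering form, which Serna and Xhafa asked for.

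## 1 Introduction

Linear Programming is P-complete even to approximate [20], so it is not expected to be approximable in NC, that is, in polylogarithmic time with polynomially many processors. Luby and Nisan [15] found an exception. Packing and covering programs with non-negative coefficients have an NC Approximation Scheme (NCAS). Young [23] extended this to programs with constraints of both kinds. Exact solution remains P-complete [22].

Serna and Xhafa [21] investigated whether non-negativity also helps for nonlinear programs. They showed that Convex Quadratic Programming is not approximable in NC unless P=NC, and they studied non-negative programs of bounded degree under a density condition called smoothness. They left open whether Positive Quadratic Programming, or its convex case, has an NCAS without that condition.

Later work improved the running time for linear programs [2, 16, 9]. It also reached semidefinite packing constraints [10, 18, 1], their combination with linear covering constraints [11], and separable fairness objectives under linear constraints [17, 8]. Methods for general convex packing and concave covering constraints, such as [12], make a polynomial number of sequential calls to an optimization subroutine.

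We show that for polynomial constraints, non-negativity and convexity together are enough (Theorem 2). No condition on density, width or degree is needed. With the extensions in Theorem 5, one scheme covers mixed linear programs, semidefinite packing, polynomial constraints of both kinds, and lower bounds on polynomially many determinants.

The proof has two parts. The first handles packing constraints of low degree and covering constraints of any degree. Its main observation is that a convex covering constraint is described by a function that is concave in $x$ and also convex in $\ln x$. The second part removes the dependence on the packing degree. Convexity forces terms with many variables to be almost irrelevant. Each remaining term of high degree can be cut off by one linear inequality, which we find in NC by geometric programming. The degree thus drops to $O(\varepsilon^{-1}\log(N/\varepsilon))$, where $N$ is the input length.

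Several ingredients come from earlier work. Our update is related to the multiplicative algorithms for the simplex [6, 5, 24] and for linear packing [2]. Lemma 4 is a form of the entropic independence inequality of [3]. Lemma 3 uses monotonicity of the gradient, a property also exploited in [13]. The use of the Lieb–Thirring inequality for matrix constraints follows [1].

Convexity is a promise, and the algorithm does not test it. The exponents in the running time are large, and we claim no speed-up for the cases already known.

## 2 Definitions

Products, quotients, logarithms and inequalities of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. A *term* is a function $cx^\nu=c\prod_i x_i^{\nu_i}$ with $c>0$ and $\nu\in\mathbb N^n\setminus\{0\}$. Its degree is $|\nu|=\sum_i\nu_i$. A *positive polynomial* is a non-empty sum of terms. Constants are omitted because they can be moved to the right-hand side.

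**Positive Programming** (PP) is

$$\begin{array}{lll}\text{maximize}&\lambda\\ \text{subject to}&p_i(x)\le 1,&1\le i\le m\\ &q_j(x/\lambda)\ge 1,&1\le j\le m'\\ &x\ge0,\ \lambda>0,\end{array}\tag{1}$$

where the $p_i$ and $q_j$ are positive polynomials. The input lists their terms, with rational coefficients and with exponents in binary. Its length is $N$. Put

$$K=\{x\ge 0: p_i(x)\le 1\text{ for all }i\},\qquad C_j=\{x\ge0:q_j(x)\ge1\}.$$

We always assume that $K$ is bounded and $m'\ge1$, so the optimum $\lambda^*$ is attained. The set $K$ is *down-closed*: if $x\in K$ and $0\le x'\le x$, then $x'\in K$.

The system $p_i(x)\le1$, $q_j(x)\ge1$ is feasible exactly when $\lambda^*\ge1$. In that case a $(1-\varepsilon)$-approximation to (1) gives an $x$ that satisfies the packing constraints, while $x/(1-\varepsilon)$ satisfies the covering constraints.

**Convex Positive Programming** is PP restricted to instances in which $K$ and every $C_j$ are convex. It suffices that the $p_i$ be convex and the $q_j$ log-concave on the orthant. On the packing side, however, only the intersection has to be convex.

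A continuously differentiable function $\phi$ on $\{x>0\}$ is **admissible** if

- it is non-decreasing, and $\phi(tx)=\phi(x)+\ln t$ for all $t>0$;
- it is concave in $x$;
- it is convex in $y=\ln x$.

Its vector of *shares* $\beta(x)=x\,\nabla\phi(x)$ is a probability vector. Convex combinations of admissible functions are admissible.

## 3 Approximating Positive Programming without Convexity

The following elementary reductions show that neither convexity condition can be removed.

**Theorem 1** *With quadratic packing and linear covering constraints, PP is NP-hard to approximate within any constant factor. With linear packing and quadratic covering constraints, it is NP-hard to approximate within any factor above $\sqrt3/2$.*

**Proof.** Take a 3-CNF formula and a variable $x_\ell$ for each literal $\ell$. In both constructions a satisfying assignment gives $\lambda^*\ge1$.

For the first claim, use the packing constraints $x_\ell\le1$ and $M\sum_v x_vx_{\bar v}\le1$, with $M$ a large constant. For each clause use the covering polynomial $\sum_\ell x_\ell$, summed over its literals. If $\lambda>3/\sqrt M$, the literals with $x_\ell\ge\lambda/3$ meet every clause and contain no complementary pair.

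For the second claim, use $x_v+x_{\bar v}\le1$ and, for each clause, the covering polynomial $\sum_\ell x_\ell^2$. If $\lambda>\sqrt3/2$, the literals with $x_\ell>1/2$ have the same two properties. □

In the first construction, the minimum of $\sum_v x_vx_{\bar v}$ under the covering constraints is zero exactly when the formula is satisfiable. So general Positive Quadratic Programming has no approximation scheme unless P=NP.

## 4 Convex Positive Programming

We use the standard regret bound for exponential weights.

**Lemma 1** [4, Theorem 2.2] (**Exponential Weights**) *Let $\ell^1,\dots,\ell^T\in\mathbb R^J$ have all their entries in an interval of length $B$. Let $w^t$ be the probability vector proportional to $\exp(-\gamma\sum_{s<t}\ell^s)$, where $\gamma=\sqrt{8\ln|J|/T}/B$. Then for every $j\in J$,*

$$\frac1T\sum_t\ell_j^t\ \ge\ \frac1T\sum_t w^t\cdot\ell^t-B\sqrt{\frac{\ln|J|}{2T}}.$$

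Our main result is the following.

**Theorem 2** *Given an instance of Convex Positive Programming and $\varepsilon\in(0,1)$, we can deterministically find a feasible $(x,\lambda)$ with $\lambda\ge(1-\varepsilon)\lambda^*$ in parallel time $(\varepsilon^{-1}\log N)^{O(1)}$, using $(N/\varepsilon)^{O(1)}$ processors.*

It is enough to achieve $1-O(\varepsilon)$ when $1/\varepsilon$ is an integer of size at least 100. Fix

$$L=\ln(N/\varepsilon),\qquad d=\lceil 5L/\varepsilon\rceil,\qquad\sigma=\varepsilon/d,\qquad\rho=1/(4N^2).$$

We first normalize. As $K$ is bounded, each variable has a packing term of the form $cx_i^k$. Let $u_i$ be the least value of $c^{-1/k}$ over these terms. Rescale the variables by powers of two so that $1/4\le u_i\le1$. Every $x\in K$ has $x_i\le u_i$. The point with $i$-th coordinate $u_i/N$ and zeros elsewhere is in $K$, and so is the average of these $n$ points. Hence

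$$\rho\mathbf 1\in K\subseteq[0,1]^n.\tag{2}$$

We measure time in *rounds*, each of which is one step of an iteration described below. Subsection 4.4 shows that a round takes time $L^{O(1)}$. Theorem 2 will follow from the next two theorems.

**Theorem 3** *Let $K$ be convex and satisfy (2). In $(L/\varepsilon)^{O(1)}$ rounds we can find at most $2N$ positive polynomials of degree at most $d$ whose packing region $K'$ satisfies*

$$(1-3\varepsilon)K\subseteq K_0\subseteq K'\subseteq(1+\varepsilon\sigma)K_0$$

*for some convex down-closed set $K_0\subseteq K$.*

**Theorem 4** *Let $K'\subseteq[0,2]^n$ be the packing region of at most $2N$ positive polynomials of degree at most $d$. Let $\phi$ be admissible and let $0<\mu<1$. Suppose that an unknown point $z\ge\mu\mathbf 1$ satisfies*

$$(1-\sigma)K'+\sigma z\subseteq K'.\tag{3}$$

*Put $\xi=\varepsilon\mu/(16n)$ and $V=1+\lceil\ln(8n/(\varepsilon\xi))\rceil$. In $O(d^2V^3\varepsilon^{-4}\log N)$ rounds we can find $x\in K'$ with $x\ge\xi\mathbf 1$ and $\phi(x)\ge\phi(z)-8\varepsilon$.*

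Theorem 4 does not assume that $K'$ is convex. This matters because Theorem 3 need not preserve convexity.

**Proof of Theorem 2.** For $x>0$, let $h_j(x)$ be the unique $\lambda>0$ with $q_j(x/\lambda)=1$, and put $\phi_j=\ln h_j$. We check that $\phi_j$ is admissible. The function $h_j$ is smooth by the implicit function theorem, non-decreasing, and homogeneous of degree one. The point $(x+x')/(h_j(x)+h_j(x'))$ is a convex combination of $x/h_j(x)$ and $x'/h_j(x')$, so it lies in $C_j$. Thus $h_j$ is superadditive, and both $h_j$ and $\phi_j$ are concave. The epigraph of $y\mapsto\phi_j(e^y)$ is $\{(y,t):q_j(e^{y-t\mathbf 1})\le1\}$, which is convex because $q_j$ has non-negative coefficients.

Apply Theorem 3. For an optimal $x^*$ put

$$z=(1-\varepsilon)(1-3\varepsilon)\big((1-\varepsilon)x^*+\varepsilon\rho\mathbf 1\big).$$

Then $z\in(1-\varepsilon)K_0$. Since $(1-\sigma)(1+\varepsilon\sigma)+\sigma(1-\varepsilon)\le1$, convexity of $K_0$ gives (3). Also $z\ge\mu\mathbf 1$ for $\mu=\varepsilon\rho/2$, so $V=O(L)$. Finally $z\ge(1-5\varepsilon)x^*$, so $\phi_j(z)\ge\ln\lambda^*-6\varepsilon$ for all $j$.

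On the box $[\xi,2]^n$ we have $\ln\xi\le\phi_j(x)-\phi_j(\mathbf 1)\le\ln2$. Let $\phi_0=\min_j\phi_j(\mathbf 1)$. An index with $\phi_j(\mathbf 1)>\phi_0+V$ never attains $\min_j\phi_j(x)$ on this box. Keep a set $J$ containing all other indices and none with $\phi_j(\mathbf 1)>\phi_0+V+1$. On the box, the retained functions take values in a common interval of length $O(V)$.

Run Lemma 1 for $T=O(V^2\varepsilon^{-2}\log N)$ steps. At step $t$, apply Theorem 4 to $\sum_{j\in J}w_j^t\phi_j$ to obtain $x^t$, and set $\ell_j^t=\phi_j(x^t)$. Then $w^t\cdot\ell^t\ge\ln\lambda^*-14\varepsilon$. For the average $\bar x$ of the $x^t$, concavity gives

$$\phi_j(\bar x)\ge\frac1T\sum_t\phi_j(x^t)\ge\ln\lambda^*-15\varepsilon\qquad(j\in J).$$

The lower bound $\ln\lambda^*-15\varepsilon$ then holds for the discarded indices too. Every $x^t$ lies in the convex set $(1+\varepsilon)K$. So $x=\bar x/(1+\varepsilon)$ is in $K$, and $\lambda=\min_jh_j(x)\ge(1-16\varepsilon)\lambda^*$. □

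### 4.1 Moving Inside the Packing Region

Let $P$ be a finite sum of functions $cx^\nu$ with $c>0$, real exponents $\nu\ge0$, and $1\le|\nu|\le D$. Its *shares* at $x>0$ form the probability vector

$$\alpha=\frac{x\,\nabla P(x)}{x\cdot\nabla P(x)}.$$

**Lemma 2** *If $\|u\|\le1/D$, then*

$$P(xe^u)\le P(x)+(x\cdot\nabla P(x))\,(\alpha\cdot u+D\|u\|^2).$$

**Proof.** Since $|\nu\cdot u|\le1$, we have

$$e^{\nu\cdot u}\le1+\nu\cdot u+(\nu\cdot u)^2\le1+\nu\cdot u+|\nu|D\|u\|^2.$$

Multiply by $cx^\nu$ and sum. □

To *lift* a point with $P(x)\le1$ is to multiply it by a scalar at least 1 so that $1/2\le P(x)\le1$. Both iterations below alternate a lift with a step that does not increase $P$.

### 4.2 Packing Constraints of Low Degree

We prove Theorem 4. Here $p_i$ denotes the polynomials defining $K'$. Put

$$r=\lceil2\ln(6N)/(\varepsilon\sigma)\rceil,\qquad P=\sum_ip_i^r,\qquad D=rd.$$

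Then $P(x)\le1$ implies $x\in K'$. Iterating (3) from the origin and taking the limit shows that $z\in K'$.

**Lemma 3** *If $x>0$ and $1/2\le P(x)\le1$, then $\sum_i\alpha_iz_i/x_i\le(1+\varepsilon)/(1-\varepsilon)$.*

**Proof.** A positive polynomial satisfies $p(a+b)\ge p(a)+\nabla p(a)\cdot b$ for $a,b\ge0$. By (3) and Bernoulli's inequality, each $p=p_i$ satisfies

$$1\ge p((1-\sigma)x+\sigma z)\ge p(x)-\sigma\,x\cdot\nabla p(x)+\sigma(1-\sigma)^d\,z\cdot\nabla p(x).$$

As $(1-\sigma)^d\ge1-\varepsilon$, we get

$$(1-\varepsilon)\,z\cdot\nabla p(x)\le x\cdot\nabla p(x)+(1-p(x))/\sigma.\tag{4}$$

There are at most $3N$ summands in $P$, so Hölder's inequality gives

$$\sum_ip_i^{r-1}\le(3N)^{1/r}P^{1-1/r}\le(6N)^{1/r}P\le(1+\varepsilon\sigma)P.$$

Multiply (4) by $rp_i^{r-1}$ and sum over $i$. The result is $(1-\varepsilon)\,z\cdot\nabla P\le x\cdot\nabla P+\varepsilon rP$. Every term of $P$ has degree at least $r$, so $rP\le x\cdot\nabla P$. □

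The next lemma is the reason the covering degree plays no role.

**Lemma 4** *Let $\beta$ and $\beta^*$ be the shares of an admissible $\phi$ at $x$ and at $z$. For every positive vector $\hat\beta\ge\beta$,*

$$\sum_{i:\,\beta_i^*>0}\beta_i^*\ln\frac{\hat\beta_iz_i}{\beta_i^*x_i}\ \ge\ \phi(z)-\phi(x).$$

**Proof.** For $\theta>0$ put $x'=x(\beta^*+\theta\mathbf 1)/\hat\beta$. Convexity in the logarithms at $z$, and concavity at $x$, give

$$\phi(z)+\beta^*\cdot\ln(x'/z)\le\phi(x')\le\phi(x)+\beta\cdot(x'/x)-1\le\phi(x)+n\theta.$$

Let $\theta$ tend to zero. □

**The algorithm.** Put $\eta=\varepsilon/(DV^2)$. Start from $(\mu/2)\mathbf 1$, where $P\le3N2^{-r}\le1$, and lift. Each round is as follows.

1. Compute upper estimates of the shares $\alpha$ of $P$ and $\beta$ of $\phi$, with
$$\frac{\varepsilon x_i}{4n}\le\hat\alpha_i-\alpha_i\le\frac{\varepsilon x_i}{2n},\qquad\frac{\varepsilon}{2n}\le\hat\beta_i-\beta_i\le\frac{\varepsilon}{n}.$$
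2. Put $v=\ln(\hat\beta/\hat\alpha)$ and $u=\eta(v-2\varepsilon\mathbf 1)$.
3. Replace $x$ by $xe^u$ and lift.

**Invariants.** We show that $1/2\le P(x)\le1$ and $x\ge\xi\mathbf 1$ are preserved. While they hold, $|v_i|\le\ln(8n/(\varepsilon\xi))$, so $\|u\|\le\eta V\le\varepsilon/D$. By Jensen's inequality,

$$\alpha\cdot v\le\ln\sum_i\alpha_i\hat\beta_i/\hat\alpha_i\le\ln\sum_i\hat\beta_i\le\varepsilon.$$

Thus $\alpha\cdot u+D\|u\|^2\le-\eta\varepsilon+D\eta^2V^2=0$. By Lemma 2 the step does not increase $P$, so the lift is possible.

Since $z\le2\cdot\mathbf 1$, Lemma 3 gives

$$\sum_i\hat\alpha_iz_i/x_i\le\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\le e^{4\varepsilon}.\tag{5}$$

In particular $\hat\alpha_i\le2x_i/\mu$. If $x_i\le2\xi$, then $\hat\alpha_i\le\varepsilon/(4n)\le\hat\beta_i/2$, so $x_i$ increases. Any other coordinate shrinks by a factor less than two. Hence $x\ge\xi\mathbf 1$ is preserved.

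**Progress.** By Jensen's inequality and (5),

$$\sum_{i:\,\beta_i^*>0}\beta_i^*\ln\frac{\hat\alpha_iz_i}{\beta_i^*x_i}\le4\varepsilon.$$

Subtracting this from Lemma 4 gives $\beta^*\cdot v\ge\phi(z)-\phi(x)-4\varepsilon$. So any round that starts with $\phi(x)\le\phi(z)-7\varepsilon$ increases $\beta^*\cdot\ln x$ by at least $\eta\varepsilon$. This quantity stays in $[\ln\xi,\ln2]$, an interval of length less than $V$.

Therefore some iterate within $\lceil V/(\eta\varepsilon)\rceil=O(d^2V^3\varepsilon^{-4}\log N)$ rounds has $\phi(x)>\phi(z)-7\varepsilon$. We estimate $\phi$ within $\varepsilon/2$ at every iterate and return the best one. This proves Theorem 4. □

### 4.3 Reducing the Degree

We return to the original region $K$, which is convex and satisfies (2). First we deal with terms that involve many variables.

**Lemma 5** *Let $0<\tau<1/2$ and $s\ge\tau^{-1}\ln(N/\tau)$. Let $K^s$ be the region obtained by deleting every packing term with more than $s$ variables. Then $(1-2\tau)K^s\subseteq K$.*

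**Proof.** Take $x\in K^s$. Form $x'$ by setting each coordinate to zero independently with probability $\tau$. Let $E$ be the event that all deleted terms vanish at $x'$. Its probability is at least $1-N(1-\tau)^s\ge1-\tau$.

The random vector that equals $x'$ on $E$ and $0$ otherwise always lies in $K$. By convexity so does its expectation, which is at least $(1-2\tau)x$. □

For the other terms we need to solve a geometric program with additive error.

**Lemma 6** *Given a probability vector $w$ and $0<\zeta<1$, we can find a positive $\hat x\in K$ with $w\cdot\ln\hat x\ge\max_{x\in K}w\cdot\ln x-\zeta$ in $(\zeta^{-1}\log N)^{O(1)}$ rounds.*

**Proof.** Put $\theta=\zeta/8$, $D_1=\lceil\theta^{-1}\ln(N/\theta)\rceil$, $r=\lceil\theta^{-1}\ln(2N)\rceil$ and $D=rD_1$. Obtain $\tilde p_i$ from $p_i$ by raising each term of degree $|\nu|>D_1$ to the power $D_1/|\nu|$. Let $P=\sum_i\tilde p_i^{\,r}$.

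If $P(x)\le1$, each modified term is at most 1 and so dominates the original one. Hence $x\in K$. Conversely, for $x\in K$,

$$\tilde p_i((1-\theta)x)\le1-\theta+N(1-\theta)^{D_1}\le1,\qquad P((1-\theta)^2x)\le N(1-\theta)^r\le1/2.$$

Let $x^\#$ attain the maximum. Put $z=(1-\theta)^2((1-\theta)x^\#+\theta\rho\mathbf 1)$ and $R=\lceil\ln(2/(\theta\rho))\rceil$. Then

$$P(z)\le1/2,\qquad\ln z\in[-R,0]^n,\qquad w\cdot\ln z\ge w\cdot\ln x^\#-4\theta.$$

We maintain $y=\ln x$ with $1/2\le P(x)\le1$ and $\max_iy_i-\min_iy_i\le R$. Start by lifting $e^{-R}\mathbf 1$. In each round, compute a probability vector $\hat\alpha$ with $\|\hat\alpha-\alpha\|_1\le\theta/(2R)$. Choose $y'\in\{-R,0\}^n$ to maximize $(w-\hat\alpha)\cdot y'$, and put

$$v=y'-y-\big(\hat\alpha\cdot(y'-y)\big)\mathbf 1,\qquad u=\eta(v-2\theta\mathbf 1),\qquad\eta=\frac{\theta}{9DR^2}.$$

Replace $y$ by $y+u$ and lift.

We have $\|v\|\le2R$ and $\hat\alpha\cdot v=0$, so $\alpha\cdot v\le\theta$. Also $\|u\|\le3R\eta\le1/D$. Hence $\alpha\cdot u+D\|u\|^2\le0$, and by Lemma 2 the step does not increase $P$. The new $y$ is $(1-\eta)y+\eta y'$ plus a multiple of $\mathbf 1$, so both invariants persist.

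Let $g=w\cdot(\ln z-y)$, which initially is at most $R$. Since $P(e^y)$ is convex in $y$ and $P(z)\le P(x)$, we have $\alpha\cdot(\ln z-y)\le0$. The coordinates of $\ln z-y$ differ by at most $2R$, so $\hat\alpha\cdot(\ln z-y)\le\theta$. Therefore

$$w\cdot v=(w-\hat\alpha)\cdot(y'-y)\ge(w-\hat\alpha)\cdot(\ln z-y)\ge g-\theta.$$

The next value $g'$ thus satisfies $g'-3\theta\le(1-\eta)(g-3\theta)$. After $\lceil\eta^{-1}\ln(R/\theta)\rceil$ rounds we have $g\le4\theta$, and the total loss is at most $8\theta$. □

The set where a single term exceeds 1 is convex and disjoint from $K$, so a hyperplane separates the two. When the term has few variables, we can find an approximate separator quickly.

**Lemma 7** *Let $cx^\nu$ be a packing term with at most $s$ variables. In $(s\varepsilon^{-1}\log N)^{O(1)}$ rounds we can find $a\ge0$ such that*

$$a\cdot x\le1+\varepsilon\quad(x\in K),\qquad(1-\varepsilon)(cx^\nu)^{1/|\nu|}\le a\cdot x\quad(x\ge0).$$

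**Proof.** Let $S$ be the support of $\nu$ and $\gamma=\nu/|\nu|$. Put $w_i=(1-\varepsilon)\gamma_i+\varepsilon/|S|$ on $S$ and $w_i=0$ elsewhere. Let $\omega=\varepsilon/s$, $t=\varepsilon\omega^2/72$ and $\zeta=\varepsilon t/2$. Take $\hat x$ from Lemma 6 and set $a=w/\hat x$.

Since $c\hat x^\nu\le1$, the inequality of the means gives the second claim:

$$(cx^\nu)^{1/|\nu|}\le\prod_{i\in S}(x_i/\hat x_i)^{\gamma_i}\le\gamma\cdot(x/\hat x)\le\frac{a\cdot x}{1-\varepsilon}.$$

For the first claim, let $x\in K$ and $b_i=t(x_i/\hat x_i-1)\ge-t$. As $(1-t)\hat x+tx\in K$,

$$\sum_iw_i\ln(1+b_i)\le\zeta.\tag{6}$$

Each logarithm is at least $-2t$, and $w_i\ge\omega$ on $S$. So for $i\in S$ we get $\ln(1+b_i)\le3t/\omega\le1$, and hence $|b_i|\le6t/\omega$. Now use $\ln(1+b)\ge b-b^2$, valid for $b\ge-1/2$, in (6):

$$t(a\cdot x-1)\le\zeta+36t^2/\omega^2=\varepsilon t.\qquad\square$$

**Proof of Theorem 3.** Put $\tau=\varepsilon\sigma/4$ and $s=\lceil\tau^{-1}\ln(N/\tau)\rceil$, so that $s=(L/\varepsilon)^{O(1)}$. Call a packing term *high* if it has degree greater than $d$ and at most $s$ variables. Apply Lemma 7 to all high terms in parallel. Let $\Pi$ be the set of $x\ge0$ with $a\cdot x\le(1-\varepsilon)^2$ for every resulting $a$. Define

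$$K_0=K\cap\Pi,\qquad K'=\{x\in\Pi:p_i^{\le d}(x)\le1\text{ for all }i\},$$

where $p_i^{\le d}$ consists of the terms of $p_i$ of degree at most $d$. Empty sums are discarded.

The set $K_0$ is convex, down-closed and contained in $K'$. It contains $(1-3\varepsilon)K$, because $(1-3\varepsilon)(1+\varepsilon)\le(1-\varepsilon)^2$.

On $\Pi$ each high term is at most $(1-\varepsilon)^d$. Their sum is therefore at most $N(\varepsilon/N)^5\le\tau$. So if $x\in K'$, then $(1-\tau)x\in K^s$. Lemma 5 gives $(1-3\tau)x\in K$, and this point also lies in $\Pi$. Hence $K'\subseteq(1+4\tau)K_0$. □

### 4.4 Implementation in NC

We store each iterate as a rational vector $y=\ln x$. Its entries have magnitude $O(L)$ in both iterations. For Lemma 6 this follows from $y\le0$, $g\le R$ and the bound on $\max y_i-\min y_i$.

We access a term only through $\nu$ and the number $\ell_\nu=(\ln c+\nu\cdot y)/|\nu|$. Thus rescaled coefficients are never written out. Arithmetic, logarithms, and exponentials of polynomially bounded arguments can be computed to polynomially many bits in NC [19]. Exponentials of more negative arguments are replaced by zero.

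*Packing side.* We evaluate $P$ and its gradient from the summands, without expanding powers. At an iterate $x\cdot\nabla P\ge1/2$, so we obtain the shares to any inverse polynomial accuracy. The derivative of $\ln P(e^tx)$ in $t$ lies in $[1,D]$. A lift therefore takes $O(\log(DL))$ bisection steps with approximate evaluations.

*Covering side.* We need $\phi_j$ and its shares within $O(\kappa)$, for a given $\kappa=(\varepsilon/N)^{O(1)}$. Let $\ell=\max_\nu\ell_\nu$ over the terms of $q_j$. Then $\phi_j=\ell+t^*$, where $t^*\in[0,\ln N]$ solves

$$f(t):=\sum_\nu e^{-|\nu|(\ell-\ell_\nu+t)}=1.$$

By implicit differentiation, the share vector is the average of the vectors $\nu/|\nu|$ with weights $W_\nu=|\nu|e^{-|\nu|(\ell-\ell_\nu+t^*)}$. These weights sum to at least 1.

Put $B=2N+2\ln(N/\kappa)$ and $\kappa'=\kappa/B$. Evaluate $f$ at $0$ and on the geometric grid of ratio $1+\kappa'$ from $\kappa'2^{-N}$ to $1+\ln N$. The grid has polynomial size. As $|f'|\ge f$, polynomially many bits suffice to find $t$ with $|t-t^*|\le2\kappa'(t^*+2^{-N})$. Recall that $|\nu|\le2^N$.

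- If $|\nu|t^*\le B$, using $t$ in place of $t^*$ changes $W_\nu$ by a factor $1+O(\kappa)$.
- Otherwise $t\ge t^*/2$, and both the true and the computed weight are at most $2^Ne^{-B/2}\le\kappa/N$.

This gives the required accuracy.

*Rounding.* Both iterations were analyzed with estimated shares. In Subsection 4.2 the allowed intervals have inverse polynomial relative width. We can therefore choose $v$ rational and equal to $\ln(\hat\beta/\hat\alpha)$ for some allowed estimates. Bit lengths remain polynomial in $N/\varepsilon$.

In the outer loop, an error $\varepsilon$ in each $\ell_j^t$ and an $\ell_1$-error $\varepsilon/V$ in the probability vector $w^t$ cost $O(\varepsilon)$ in total. At the end we round $x$ down and then $\lambda$ down, each with relative error $\varepsilon$. This preserves feasibility and completes the proof of Theorem 2.

### 4.5 Extensions

**Theorem 5** *Theorem 2 remains true if the instance also contains the following.*

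*(a) Covering constraints $\phi_j(x/\lambda)\ge0$, at most $N$ in number. Here $\phi_j$ is admissible, $|\phi_j(\mathbf 1)|\le N^{O(1)}$, and $\phi_j$ and its shares can be evaluated in NC to any inverse polynomial accuracy.*

*(b) A packing constraint $X(x)=\sum_ix_iA_i\preceq I$, with rational positive semidefinite $k\times k$ matrices $A_i$. The polynomial region $K$ must still be convex, but only its intersection with this constraint need be bounded.*

**Proof.** For (a), the proof of Theorem 2 uses no other properties of the $\phi_j$.

For (b), add the implied constraints $x_i\operatorname{Tr}A_i\le k$ to $K$, which makes $K$ bounded. After normalization $\operatorname{Tr}A_i\le4k$, so $X(\rho\mathbf 1)\preceq I$. Apply Theorem 3 to $K$. The point $z$ in the proof of Theorem 2 then also satisfies $X(z)\preceq I$. In Subsection 4.2, add $\operatorname{Tr}X(x)^r$ to $P$. Now $P(x)\le1$ also enforces the matrix constraint, and averaging preserves it. It remains to check Lemmas 2 and 3.

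Let $\pi_1,\dots,\pi_k$ be the eigenvalues of $X=X(x)$. Then

$$z\cdot\nabla\operatorname{Tr}X^r=r\operatorname{Tr}(X^{r-1}X(z))\le r\sum_l\pi_l^{r-1}\big(\pi_l+(1-\pi_l)/\sigma\big).$$

This is the bound that (4) would give for $k$ further linear constraints with values $\pi_l$. There are still at most $3N$ summands, so Lemma 3 holds.

For Lemma 2, restrict to the range of $X$. Put $B_i=x_iX^{-1/2}A_iX^{-1/2}$ and $E=\sum_i(e^{u_i}-1)B_i$. Since $\sum_iB_i=I$, the operator norm of $E$ is at most $2\|u\|\le1/r$. The Lieb–Thirring inequality [14] states that $\operatorname{Tr}(X^{1/2}MX^{1/2})^r\le\operatorname{Tr}(X^rM^r)$ for $X,M\succeq0$ and $r\ge1$. Take $M=I+E$, so that $M^r\preceq I+rE+4r^2\|u\|^2I$. Using $e^{u_i}-1\le u_i+\|u\|^2$, we get

$$\operatorname{Tr}X(xe^u)^r\le\operatorname{Tr}X^r+r\sum_iu_ix_i\operatorname{Tr}(X^{r-1}A_i)+(1+4r)\|u\|^2\,r\operatorname{Tr}X^r.$$

As $D=rd\ge5r$, this is the inequality of Lemma 2 for the new summand. □

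Several matrix constraints can be combined into one block-diagonal constraint.

## 5 Applications

### 5.1 Positive Convex Quadratic Programming

Consider a feasible program

$$\begin{array}{ll}\text{minimize}&f(x)=\tfrac12x^TQx+c^Tx+a\\ \text{subject to}&Ax\ge b,\quad x\ge0,\end{array}\tag{7}$$

where all entries are non-negative and $Q$ is positive semidefinite.

**Theorem 6** *There is an NCAS for (7). Suppose further that $x$ must lie in a convex region defined by positive polynomial packing constraints, and that the program remains feasible. Then we can find in NC an $x\ge0$ with $Ax\ge b$, with cost at most $1+\varepsilon$ times the optimum, and with $(1-\varepsilon)x$ in that region.*

**Proof.** Delete the rows with $b_j=0$. If none remain, return $0$. Let $u$ and $U$ be the least and greatest of the ratios $b_j/A_{ji}$ with $A_{ji}>0$. In an optimal solution, cap every coordinate at $U$ and replace those below $\varepsilon u/n$ by zero. The resulting $x^\circ$ has no greater cost and satisfies $Ax^\circ\ge(1-\varepsilon)b$.

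Put $f_0=f-a$. Since $Q\succeq0$, a variable with $Q_{ii}=c_i=0$ does not occur in $f_0$. Hence $f_0(x^\circ)$ is zero or lies between $\varepsilon^22^{-O(N)}$ and $2^{O(N)}$.

In parallel, try $t=0$ and the powers $t$ of $1+\varepsilon$ that cover this range. For each, apply Theorem 2 to the covering constraints $Ax\ge b$, the given packing constraints, and the packing constraints $f_0(x)\le t$ and $x_i\le U$. For $t=0$, delete the variables of $f_0$ instead, and skip the trial if a covering row becomes empty.

Every trial with $t\ge f_0(x^\circ)$ returns $\lambda\ge(1-\varepsilon)^2$. Take the least $t$ that returns such a $\lambda$, and output $x/\lambda$. This point satisfies the covering constraints, and $f_0(x/\lambda)\le(1+\varepsilon)(1-\varepsilon)^{-4}f_0(x^\circ)$. Its multiple by $(1-\varepsilon)^2$ satisfies the packing constraints. Finally, rescale $\varepsilon$. □

### 5.2 Maximizing the Least of Many Determinants

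Let $B_{j1},\dots,B_{jn}$ be rational positive semidefinite matrices of order $k_j$ whose sum is nonsingular. Consider the objective

$$\text{maximize}\quad\min_j\ \det\Big(\sum_ix_iB_{ji}\Big)^{1/k_j}.\tag{8}$$

With one determinant and one linear budget this is D-optimal design, the case treated in [5, 24]. Diagonal matrices give the least Nash welfare among many groups of agents. Reduced Laplacians give normalized weighted counts of spanning trees in many graphs that share their edge weights.

**Theorem 7** *There is an NCAS for (8) over any packing region allowed in Theorem 5.*

**Proof.** Put $Y_j=\sum_ix_iB_{ji}$ and $\phi_j=k_j^{-1}\ln\det Y_j$. This function is concave in $x$. By the Cauchy–Binet formula, $\det Y_j$ is a homogeneous polynomial of degree $k_j$ with non-negative coefficients. Hence $\phi_j$ is admissible.

Its shares are $x_i\operatorname{Tr}(Y_j^{-1}B_{ji})/k_j$. Rounding $x$ with relative error $\kappa$ changes $Y_j$ by a factor $1\pm\kappa$ in the semidefinite order. It therefore changes $\phi_j$ and the shares by $O(\kappa)$. Rational determinants and inverses are computable in NC [7], so Theorem 5 applies. □

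## Open Questions

Does Theorem 2 hold if only the intersection of the covering regions is convex? Does it hold for packing polynomials of high degree given by monotone formulas? Lemma 5 uses the bound on the number of terms, so that case needs another argument. It would also be useful to bring the running time close to that of the linear case.
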